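# A SHORT PROOF OF JEROSLOW'S THEOREM ON CUTTING-PLANES FOR FACIAL AND COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

### Abstract

Jeroslow proved that, for facial disjunctive constraints on a polyhedron whose recession directions are excluded by a boundedness hypothesis, all valid inequalities can be generated by treating one disjunction at a time. We prove this by a short induction that applies Farkas' Lemma only to the given constraints. Balas' sequential convexification theorem is a consequence of the argument and is not used in it.

For complementarity constraints the induction needs no boundedness. Jeroslow's two rules derive $ax\ge a_0$ if and only if it is valid and $ax\ge0$ holds on the solutions of the homogeneous problem. Hence the rules are complete whenever the homogeneous problem has only the zero solution.

**Key Words:** Cutting-planes; Complementarity; Facial constraints; Farkas' Lemma.

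---

The main result of Jeroslow's report [6, Theorem 8] describes all valid inequalities of a bounded facial constraint system by a recursion on cones. We state it as Theorem 1 and derive it from a homogeneous statement, Theorem 3, whose proof is the whole of the work. We then obtain his completeness theorem for complementarity constraints [6, Theorem 9], including its normal form for derivations (Theorem 4 and Corollaries 5 and 6).

The proof in [6] rests on a calculus of co-propositions, their recession cones, an exactness criterion and disjunctive normal forms. A revised version appeared as [7]. We have not been able to consult it, and our theorem numbers refer to [6]. The shortest route to the general theorem otherwise known to us goes through Balas' theorem [2]; for brief modern proofs of special cases of the latter, see [1, Theorem 2.1] and [5, Theorem 2]. Remark 1 compares that route with ours.

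Two ingredients are borrowed. The first is to add a large multiple of a function that vanishes on a face, and to remove it later by a disjunction. For 0-1 variables this device is used by Nemhauser and Wolsey [9], in a line of work begun by Blair [3]. The second is homogenization, which is standard; see [8] for its use in convexifying complementarity problems. What we contribute is the induction hypothesis (6) below, which handles arbitrary faces, empty ones included, in a single step.

### Section 1. The Theorem and Some Basic Facts

Let $x\in\mathbb R^r$, with $r\ge1$, and consider the constraints

$$Ax\ge b; \tag{1}$$

$$\text{for each } h=1,\dots,t,\ \text{ at least one of the systems } A^{h,p}x\ge b^{h,p}\ \ (p=1,\dots,t(h))\ \text{ holds.} \tag{2}$$

Write $P=\{x\mid Ax\ge b\}$. The constraints are *facial* if every set $\{x\in P\mid A^{h,p}x\ge b^{h,p}\}$ is a face of $P$, possibly empty. Let $S_u$ be the set of points of $P$ that satisfy the first $u$ disjunctions. Balas' successive hulls are

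$$K_0=P,\qquad K_h=\operatorname{clconv}\bigcup_p\{x\in K_{h-1}\mid A^{h,p}x\ge b^{h,p}\}.$$

We identify an inequality $ax\ge a_0$ with the linear form $ax-a_0x_0$ in the variables $z=(x_0,x)$. Thus the form $x_0$ stands for $0\ge-1$. Define convex cones of forms as follows:

- $C_0$ is generated by $x_0$ and the rows of $Ax-bx_0$;
- $D_{hp}$ is generated by $x_0$ and the rows of $A^{h,p}x-b^{h,p}x_0$;
- for $h=1,\dots,t$,

$$C_h=\bigcap_p\,(C_{h-1}+D_{hp}). \tag{3}$$

Since $0\in D_{hp}$, we have $C_0\subseteq C_1\subseteq\dots\subseteq C_t$. Put

$$R_u=\{x\mid f(1,x)\ge0\text{ for all }f\in C_u\}.$$

In [6], the inequality $ax\ge a_0$ is recorded as the vector $(a_0,-a)$, and $x\ge0$ is assumed to occur in (1) and is adjoined to every system. Adjoining it does not change (3), because then $x_1,\dots,x_r\in C_0$. So $C_u$ is the co-proposition $CT(\mathcal P_u)$ of [6], and $R_u$ is $\operatorname{cp}(\mathcal P_u)$. We shall not need $x\ge 0$, so the following statement also covers [6, Remark 1].

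**Theorem 1** (Jeroslow [6, Theorem 8]): *Suppose that (1), (2) is facial, and that $\{x\mid Ax\ge b'\}$ is non-empty and bounded for some $b'$. Then, for $u=0,\dots,t$, the cone $C_u$ consists of exactly the inequalities valid for $S_u$, and*

$$R_u=K_u=\operatorname{clconv}S_u.$$

The equality $K_t=\operatorname{clconv}S_t$ is Balas' theorem.

We use two textbook facts [10], [11].

- **Farkas' Lemma.** If $e_1,\dots,e_n,f$ are linear forms and $f\ge0$ on $\{z\mid e_1(z)\ge0,\dots,e_n(z)\ge0\}$, then $f$ is a non-negative combination of the $e_i$.
- **Separation.** The inequalities valid for a set $S\subseteq\mathbb R^r$ have solution set $\operatorname{clconv}S$.

We also need the usual description of a face, and include its proof for completeness.

**Lemma 2:** *For each face $F$ of $P$ there is $g\in C_0$ with $F=\{x\in P\mid g(1,x)=0\}$.*

**Proof:** If $F=\emptyset$, take $g=x_0$. Otherwise let $g$ be the sum of the forms of those rows of (1) that are tight on all of $F$. Then $g(1,\cdot)$ vanishes on $F$. By averaging, choose $y\in F$ at which all the other rows are slack. If $x\in P$ and $g(1,x)=0$, then $y+\varepsilon(y-x)\in P$ for small $\varepsilon>0$. As $y$ lies strictly between this point and $x$, and $F$ is a face, $x\in F$.

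Q.E.D.

### Section 2. The Main Result

Homogenize the constraints by setting

$$T_0=\{z\mid x_0\ge0,\ Ax\ge bx_0\},\qquad H_{hp}=\{z\mid x_0\ge0,\ A^{h,p}x\ge b^{h,p}x_0\},$$

$$T_h=T_{h-1}\cap\bigcup_pH_{hp}. \tag{4}$$

Each of these sets contains $0$ and is closed under positive scaling, and $S_u=\{x\mid(1,x)\in T_u\}$.

**Theorem 3:** *Suppose that for all $h,p$ there is $g_{hp}\in C_0$ with*

$$T_0\cap H_{hp}=\{z\in T_0\mid g_{hp}(z)=0\}. \tag{5}$$

*Then, for $u=0,\dots,t$, a form belongs to $C_u$ if and only if it is non-negative on $T_u$.*

**Proof:** The members of $C_0$ are non-negative on $T_0$, and those of $D_{hp}$ on $H_{hp}$. Hence, by (3), (4) and induction, the members of $C_u$ are non-negative on $T_u$.

The converse is the case $g=0$ of the following statement, which we prove for all forms $f$ and all $g\in C_0$ by induction on $u$:

$$\text{if } f\ge0 \text{ on } \{z\in T_u\mid g(z)=0\},\ \text{ then } f+Mg\in C_u \text{ for all large } M. \tag{6}$$

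For $u=0$, the set in (6) is $\{z\in T_0\mid -g(z)\ge0\}$. Farkas' Lemma gives $f+\lambda g\in C_0$ for some $\lambda\ge0$, and then every $M\ge\lambda$ will do.

Let $u\ge1$, and fix $p$. At a point of $T_{u-1}$ where $g+g_{up}$ vanishes, both terms vanish, since both are non-negative. By (5), such a point lies in $T_u$, so $f\ge0$ there. The induction hypothesis, applied to $g+g_{up}\in C_0$, gives

$$f+Mg+Mg_{up}\in C_{u-1}\quad\text{for all large }M.$$

By (5) again, $-g_{up}\ge0$ on $T_0\cap H_{up}$, so Farkas' Lemma gives

$$-Mg_{up}\in C_0+D_{up}\quad\text{for all }M\ge0.$$

Adding, and using $C_0\subseteq C_{u-1}$, we get $f+Mg\in C_{u-1}+D_{up}$ for all large $M$. There are only finitely many $p$, so (3) yields (6).

Q.E.D.

**Proof of Theorem 1:** The boundedness hypothesis implies that $Av\ge0$ only for $v=0$. So every non-zero point of $T_0$ is a positive multiple of some $(1,x)$ with $x\in P$. It follows that the forms supplied by Lemma 2 satisfy (5), and that a form is non-negative on $T_u$ exactly when its inequality is valid for $S_u$. Theorem 3 now gives the first assertion, and separation gives $R_u=\operatorname{clconv}S_u$.

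Since $K_u$ is closed and convex, it remains to see that $S_u\subseteq K_u\subseteq R_u$. For $u=0$ all three sets are $P$, and the first inclusion passes from $u-1$ to $u$ by the definitions. For the second, a point of $K_{u-1}\subseteq R_{u-1}$ with $A^{u,p}x\ge b^{u,p}$ satisfies every inequality in $C_{u-1}+D_{up}\supseteq C_u$. It therefore lies in $R_u$, which is closed and convex.

Q.E.D.

**Remark 1:** The route through Balas' theorem has three steps.

1. One identifies the hulls $K_h$, by following their vertices or by showing that the convex hull commutes with intersection by a face.
2. One invokes the Minkowski–Weyl theorem to obtain a finite system of inequalities for each $K_h$.
3. One applies Farkas' Lemma to each of these new systems together with a term of the next disjunction, allowing for inconsistent terms.

The proof above omits the first two steps. It uses no vertices, and never needs to know that $K_h$ is a polyhedron or that $C_h$, for $h\ge1$, is finitely generated or even closed. Farkas' Lemma is applied only to the given data, and inconsistent terms need no separate argument. Some form of that lemma is unavoidable, since it is the case $t=0$ of Theorem 3.

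**Remark 2:** Statement (6) can be viewed as a counterpart, for cones of cuts, of the principle that a closure operation commutes with passing to a face; see [4] for that principle. Here the face is carried through the induction by the single form $g$, and intersecting two faces amounts to adding their forms.

We turn to the complementarity constraints of [6]:

$$Ax\ge b,\qquad x\ge0,\qquad \sum_{h=1}^t\ \prod_{p=1}^{t(h)}\Big(\sum_{k\in I_{hp}}x_k\Big)=0, \tag{CMP}$$

where the $I_{hp}$ are non-empty subsets of $\{1,\dots,r\}$. Let $X$ be the solution set of (CMP), and let $X_0$ be the solution set when $b$ is replaced by $0$.

A *derivation* is a finite tree of inequalities that starts from the axioms $Ax\ge b$, $x\ge0$ and uses Jeroslow's two rules.

- **(LC)** Take a non-negative combination of the premisses, and possibly lower the right-hand side. As in [6], a combination of several premisses abbreviates repeated combinations of two.
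- **(CMC)$_h$** From $a^px\ge a_0$ for $p=1,\dots,t(h)$, infer $ax\ge a_0$, provided that $a^p_k=a_k$ whenever $k\notin I_{hp}$.

We regard (CMP) as an instance of (1), (2). The inequalities $x\ge0$ are counted among (1), and the system with indices $h,p$ is $\pm x_k\ge0$ $(k\in I_{hp})$. This instance is facial, and (5) holds with $g_{hp}=\sum_{k\in I_{hp}}x_k$, whether or not $P$ is bounded. Moreover,

$$C_{h-1}+D_{hp}=C_{h-1}+\operatorname{span}\{x_k\mid k\in I_{hp}\}.$$

Thus (3) says:

$$C_h\text{ is the set of conclusions of (CMC)}_h\text{ from premisses in }C_{h-1}. \tag{7}$$

**Theorem 4:** *For arbitrary $A$ and $b$, an inequality $ax\ge a_0$ has a derivation if and only if it is valid for $X$ and $ax\ge0$ holds on $X_0$. In that case it has a derivation in which every branch uses* (LC), (CMC)$_1,\dots,$ (CMC)$_t$, *once each and in this order.*

**Proof:** The set $T_t$ consists of the positive multiples of the points $(1,x)$ with $x\in X$, together with the points $(0,x)$ with $x\in X_0$. So the stated condition means that $f=ax-a_0x_0$ is non-negative on $T_t$.

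The axioms have this property, and (LC) preserves it. So does (CMC)$_h$, because at each point of $T_t$ its conclusion takes the same value as one of its premisses.

Conversely, if $f\ge0$ on $T_t$, then $f\in C_t$ by Theorem 3. Unwinding (7) gives a tree whose leaves lie in $C_0$, and each member of $C_0$ follows from the axioms by (LC).

Q.E.D.

**Corollary 5:** *Suppose that $X_0=\{0\}$. This holds, in particular, if $\{x\ge0\mid Ax\ge b'\}$ is non-empty and bounded for some $b'$. Then the derivable inequalities are exactly those valid for $X$. If also $X=\emptyset$, every inequality is derivable.*

**Proof:** The boundedness hypothesis implies that $Av\ge0$, $v\ge0$ only for $v=0$. When $X_0=\{0\}$, the condition on $X_0$ in Theorem 4 is automatic.

Q.E.D.

The remaining assertions of [6, Theorem 9] concern the facets of the $K_h$, so here, for the first time, we use that the convex hull of finitely many polytopes has a finite description by inequalities [11].

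Assume the boundedness hypothesis and $X\ne\emptyset$. By Theorem 1, each $K_h$ is the convex hull of a finite union of faces of $P$, hence a non-empty polytope. Let $B_0$ be the set of axioms. For $h\ge1$, fix a finite description $B_h$ of $K_h$, consisting of one inequality for each facet together with singular inequalities (those tight on all of $K_h$) that define its affine hull.

**Corollary 6:** *Under these assumptions, one can assign a derivation to each member of each $B_h$ so that the following hold.*

1. *Every inequality valid for $X$ follows by one final* (LC) *from the finitely many derivations assigned to $B_t$.*
2. *Every branch of those derivations uses* (LC), (CMC)$_1$, (LC), (CMC)$_2,\dots,$ (LC), (CMC)$_t$, *in this order.*
3. *Their subderivations ending in* (CMC)$_h$ *are exactly the derivations assigned to $B_h$. Thus there is one for each member of $B_h$, identical copies being counted once.*

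**Proof:** By the case $t=0$ of Theorem 1, applied to the system $B_h$, every inequality valid for $K_h$ follows by (LC) from $B_h$. We always list all of $B_h$ as premisses, allowing zero multipliers.

Assign to each axiom its one-node derivation. For $h\ge1$, a member of $B_h$ lies in $C_h$ by Theorem 1. By (7) it follows by (CMC)$_h$ from members of $C_{h-1}$. These are valid for $K_{h-1}$, so each follows by (LC) from the derivations already assigned to $B_{h-1}$. Assign the resulting tree to the given member of $B_h$. Assertions 2 and 3 hold by construction, and assertion 1 holds because $K_t=\operatorname{clconv}X$.

Q.E.D.

**Remark 3:** The hypothesis $X_0=\{0\}$ is strictly weaker than boundedness. For the linear complementarity problem

$$w=q+Ny,\qquad w,y\ge0,\qquad w\cdot y=0,$$

it says that $N$ is an $R_0$-matrix. Every positive definite $N$ qualifies, because $y\cdot Ny=0$ forces $y=0$. So the two rules are complete for such $N$ and every $q$, although the boundedness hypothesis fails already for $N=I$.

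The condition on $X_0$ in Theorem 4 cannot be omitted. For scalars $w,y$ subject to $w=1$, $y\ge0$, $wy=0$, the inequality $-y\ge0$ is valid. It is not derivable, because it fails at $(w,y)=(0,1)\in X_0$. For a single disjunction, the same obstruction appears in [6, Theorem 5].
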